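# Statistical inference on $AR(p)$ models with non-i.i.d. innovations up to the boundary of stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Politis proved a Gaussian approximation theorem for the Yule-Walker estimator, and the consistency of the second order wild bootstrap, in a fixed causal $AR(p)$ model driven by dependent and non-stationary white noise. This paper determines how far both theorems extend towards the unit circle. Over models whose characteristic roots have modulus at most $1-\tau_n$, the Gaussian approximation holds uniformly if and only if $n\tau_n^{4p-3}\to\infty$. For $p\ge2$ and a smooth kernel, the bootstrap is uniformly consistent if and only if, in addition, its bandwidth satisfies $k_n\tau_n^{2p-1}\to\infty$. The approximations hold over all convex sets, under uniformly integrable fourth powers and summable dependence.

For the remaining models we introduce a mixed order wild bootstrap. Under the same white noise innovations, its confidence region has asymptotically exact coverage uniformly over all non-explosive coefficients, and it excludes false values at the optimal rate.

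## 1 Introduction

Consider the autoregressive process of order $p$,

$$X_t=\sum_{j=1}^p a_jX_{t-j}+\epsilon_t, \tag{1}$$

whose innovations are uncorrelated but may be dependent and non-stationary. For a fixed causal $a=(a_1,\dots,a_p)^T$, Zhang and Politis [1] derived a Gaussian approximation for the Yule-Walker estimator and a consistent bootstrap.

Let $\rho(a)$ be the largest modulus of the roots of $\omega^p-a_1\omega^{p-1}-\dots-a_p$, and call $\tau=\tau(a)=1-\rho(a)$ the stability margin. A theorem for fixed $a$ does not say how large the sample must be in relation to $1/\tau$. This matters for three reasons.

1. Persistent and seasonal series have small margins, and the margin is not known in advance.
2. The Yule-Walker equations treat the series as zero outside the sample. The resulting edge effect grows with the variance of $X_t$.
3. The bootstrap perturbs each sample autocovariance separately, and an ill-conditioned autocovariance matrix magnifies any mismatch between these perturbations.

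We therefore ask:

*How small may the margin be before these methods fail, and what can replace them afterwards?*

**Example 1**

Let $X_t=2rX_{t-1}-r^2X_{t-2}+\epsilon_t$ with $0<r<1$, so that $\tau=1-r$. Least squares is approximately normal once $n\gg\tau^{-1}$. We show that the Yule-Walker estimator is still not approximately centered normal when $n\asymp\tau^{-5}$. For larger $n$, the bootstrap of [1] overestimates its variance when the bandwidth is of order $\tau^{-3}$. At $r=0.9$ these three scales are $10$, $10^5$ and $10^3$.

Table 1 gives the general answer.

Table 1: Conditions for uniform validity over $\tau(a)\ge\tau_n$.

| Procedure | Condition | Result |
|---|---|---|
| Gaussian approximation of the Yule-Walker estimator | $n\tau_n^{4p-3}\to\infty$ | necessary and sufficient (theorems 1, 2) |
| Second order wild bootstrap ($p\ge2$, smooth kernel) | $n\tau_n^{4p-3}\to\infty$ and $k_n\tau_n^{2p-1}\to\infty$ | necessary and sufficient (theorem 3) |
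| Mixed order wild bootstrap | none; $\tau_n=0$ is allowed | theorem 4 |

The closest work is [1] and its extension by Zhang, Paparoditis and Politis [2]. The latter lets the order grow, but requires eight moments and uniform short range dependence of $X_t$, which excludes $\tau\to0$. The bias of the Yule-Walker estimator near the unit circle is well known; see Tjøstheim and Paulsen [3], Dahlhaus [4], who uses tapering to reduce it, and Ernst and Shaman [5]. To our knowledge, neither threshold in table 1 has been identified for $p\ge2$, even for i.i.d. innovations.

For least squares near the boundary, see Giraitis and Phillips [6] and Buchmann and Chan [7]. Mikusheva [8] proved uniform validity of Hansen's grid bootstrap [9] when at most one root is near the circle. Holberg and Ditlevsen [10] treat vector autoregressions with conditionally homoskedastic martingale differences, excluding seasonal unit roots and Jordan blocks near 1. Andrews and Guggenberger [11], Andrews, Li and Zheng [12] and Magdalinos and Petrova [13] treat a single root; [12] allows arbitrary initial values and [13] allows an explosive root, which we do not. Calibration by i.i.d. resampling or by Gaussian innovations is unavailable in our setting, since it fails already for fixed $a$ (example 1 of [1]).

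Section 2 states the assumptions, and section 3 derives their consequences. Section 4 treats the Gaussian approximation, section 5 treats the two bootstrap algorithms, and section 6 concludes. The proofs are in the appendix.

## 2 Preliminary

Let $e_i$, $i\in\mathbb Z$, be independent and not necessarily identically distributed, and let $\mathcal F_i=\sigma(e_j:j\le i)$. Call a sequence $\xi$ causal if $\xi_i=g_i(\dots,e_{i-1},e_i)$. Write $Y^{(l)}$ for the variable obtained from $Y$ by replacing $e_l$ with an independent copy. Following Wu [14] and [1], define

$$\delta_{j,r}(\xi)=\sup_i\|\xi_i-\xi_i^{(i-j)}\|_r,\qquad \Delta_r(\xi)=\sum_{j\ge0}\delta_{j,r}(\xi). \tag{2}$$

Here $\|\cdot\|_r$ is the $L^r$ norm. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or array, and $d_{BL}$ for the bounded Lipschitz distance. The symbols $Prob^*$, $E^*$ and $\mathcal L^*$ denote probability, expectation and law given all the $e_i$. The positive constants $c,C$ do not depend on $n$.

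The order $p$ is fixed, and we observe the $n_0=n+p$ values $X_{1-p},\dots,X_n$. Let $x_t=(X_{t-1},\dots,X_{t-p})^T$, let $A$ be the companion matrix of $a$, and let $\iota=(1,0,\dots,0)^T$. Then $x_{t+1}=Ax_t+\iota\epsilon_t$. With $\phi_j=A^{j-1}\iota$,

$$x_t=A^{t-1}x_1+y_t,\qquad y_t=\sum_{1\le s<t}\phi_{t-s}\epsilon_s. \tag{3}$$

Define

$$G_m=\sum_{j=1}^m\phi_j\phi_j^T,\qquad J=(nG_n)^{-1/2},\qquad c_j=G_n^{-1/2}\phi_j,\qquad z_t=Jy_t. \tag{4}$$

The set $\mathcal A=\{a:\rho(a)\le1\}$ is compact and $\det G_p=1$. So $|J|\le C/\sqrt n$ on $\mathcal A$.

If $\rho(a)<1$, write $P(\omega)=1-\sum_ja_j\omega^j$, $1/P(\omega)=\sum_j\psi_j\omega^j$ and $\gamma_j=\sum_l\psi_l\psi_{l+j}$. Then $\Gamma=\{\gamma_{|i-j|}\}_{i,j=1}^p$ equals $G_\infty$.

**Assumptions**

1. $\epsilon$ is causal, $E\epsilon_i=0$, $E\epsilon_i\epsilon_j=0$ for $i\neq j$, and $E\epsilon_i^2\ge\sigma^2>0$.
2. $\{\epsilon_i^4\}$ is uniformly integrable and $\Delta_4(\epsilon)<\infty$.
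3. $a\in\mathcal A$. For some integer $N\ge0$, $X_t=0$ for $t\le-N$ and (1) holds for $t>-N$. If $\rho(a)<1$ we also allow $N=\infty$, meaning $X_t=\sum_j\psi_j\epsilon_{t-j}$.
4. The smallest eigenvalue of $Cov(\sum_{t=1}^nz_t\epsilon_t)$ is bounded away from 0 for large $n$.

Both $a$ and $N$ may depend on $n$. A statement for all such sequences is therefore a uniform statement.

The following lemma replaces any analysis of how the roots cluster.

**Lemma 1**

Let vectors $u_1,u_2,\dots$ satisfy a linear recurrence of order at most $p$ whose characteristic roots have modulus at most $\rho\le1$. For all positive integers $m,L,t$:

1. $\sum_{s\le Lm}|u_s|^2\le C_L\sum_{s\le pm}|u_s|^2$.
2. $|u_t|^2\le Ct^{-1}\sum_{s\le t}|u_s|^2$.
3. If $\rho^m\le2^{-p-1}$, then $\sum_{s>pm}|u_s|^2\le C\rho^{2m}\sum_{s\le pm}|u_s|^2$.

The constants depend only on $p$ and $L$. In particular, for each $\delta>0$ and large $n$, $G_n\le C_\delta G_{\lfloor\delta n\rfloor}$ on $\mathcal A$.

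**Remark 1**

1. The assumptions of [1] imply assumptions 1 to 4. Only assumption 4 needs comment. For fixed causal $a$, up to a term bounded in $L^2$, $\sum_ty_t\epsilon_t$ is $n$ times the image of the sample autocovariances under the map $(b_0,\dots,b_p)\mapsto(b_i-\sum_ja_jb_{|i-j|})_{i=1}^p$. This map is onto, since it sends $\partial(\gamma_0,\dots,\gamma_p)^T/\partial a$ to $\Gamma$. So assumption 5 of [1] suffices.

2. By lemma 1, assumption 4 holds for every sequence in $\mathcal A$ if $Var(\sum_{s<t}q_{st}\epsilon_s\epsilon_t)\ge c|q|^2$ for all finite arrays $q$. This is true for martingale differences with conditional variance bounded below. It is also true for any white noise plus an independent nondegenerate centered i.i.d. sequence, as conditioning on that sequence shows.

## 3 Some corollaries of the assumptions

The first lemma is a moment inequality of the type used by Xiao and Wu [15].

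**Lemma 2**

For centered causal sequences $\xi,\zeta$, deterministic coefficients $b,q$, and $r\ge2$,

$$\Big\|\sum_tb_t\xi_t\Big\|_r\le C_r\Delta_r(\xi)|b|,\qquad \Big\|\sum_{s,t}q_{st}(\xi_s\zeta_t-E\xi_s\zeta_t)\Big\|_r\le C_r\Delta_{2r}(\xi)\Delta_{2r}(\zeta)|q|. \tag{5}$$

Near the boundary the initial vector affects the normalization. For $x\in\mathbb R^p$ define

$$D(x)=nG_n+\sum_{t=1}^nA^{t-1}x(A^{t-1}x)^T,\qquad h_t(x)=D(x)^{-1/2}A^{t-1}x.$$

Let $u_t^T$ be the rows of an $n\times p$ matrix whose columns are an orthonormal basis of the solutions of the homogeneous version of (1). Then there are matrices $\beta_0(x),\beta_1(x)$ with

$$h_t(x)=\beta_0u_t,\qquad D(x)^{-1/2}y_t=\beta_1z_t,\qquad\beta_0\beta_0^T+\beta_1\beta_1^T=I. \tag{6}$$

Lemma 1 gives $|u_t|^2\le C/t$. Set

$$S(x)=\sum_{t=1}^n(\beta_0u_t+\beta_1z_t)\epsilon_t,\qquad M(x)=\sum_{t=1}^n(\beta_0u_t+\beta_1z_t)(\beta_0u_t+\beta_1z_t)^T. \tag{7}$$

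**Lemma 3**

Suppose assumptions 1 and 2. For any $a\in\mathcal A$ and any random vector $x$, $M(x)$ is invertible with probability tending to 1, and $S(x)$, $M(x)$ and $M(x)^{-1}$ are $O_p(1)$. The bounds depend only on $p$, $\sigma$ and $\Delta_4(\epsilon)$.

**Lemma 4**

Suppose assumptions 1 to 3. Then $\max_{t\le n}E|h_t(x_1)|^2\le C/n$.

Let $k=k_n$ be integers with $k\to\infty$ and $k=o(n)$. Split $\{1,\dots,n\}$ into consecutive blocks $I_b$ of length $k$, the last possibly shorter. Write $s\sim t$ if $s$ and $t$ share a block. Let $\eta_t$ be symmetric random signs that are constant on blocks, independent across blocks, and independent of the $e_i$.

Call deterministic vectors $b_t$, $q_{st}$ of fixed dimension, with indices in $\{1,\dots,n\}$ and $s<t$, admissible if

$$|b_t|^2+\sum_{s<t}|q_{st}|^2+\sum_{s>t}|q_{ts}|^2\le C/n\quad\text{for all }t. \tag{8}$$

Define

$$\begin{aligned}F&=\sum_tb_t\epsilon_t+\sum_{s<t}q_{st}\epsilon_s\epsilon_t,\\ F^*&=\sum_tb_t\eta_t\epsilon_t+\sum_{s<t,\,s\sim t}q_{st}\eta_t\epsilon_s\epsilon_t+\sum_{s<t,\,s\not\sim t}q_{st}\eta_s\eta_t\epsilon_s\epsilon_t.\end{aligned} \tag{9}$$

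Let $\mathcal G$ be the weak closure of the laws of vector valued polynomials of degree at most 2 in finitely many normal variables.

**Lemma 5**

Suppose assumptions 1 and 2 and (8).

1. $d_{BL}(\mathcal L(F|\mathcal F_0),\mathcal L(F))$ and $d_{BL}(\mathcal L^*(F^*),\mathcal L(F))$ are $o_p(1)$.
2. $d_{BL}(\mathcal L(F),\mathcal G)\to0$.
3. If $\sum_{t-s>m_n}|q_{st}|^2\to0$ for some $m_n=o(n)$, then $d_{BL}(\mathcal L(F),N(0,Cov\,F))\to0$.

The last lemma concerns kernel covariance estimators. De Jong and Davidson [16] use a related Fourier argument.

**Lemma 6**

Suppose assumptions 1 and 2. Let $\zeta_t$ be a vector of centered quadratic forms in $\epsilon_{t-m_n},\dots,\epsilon_t$, where $m_n=o(k)$. Suppose that, for every $b$, the coefficient array of $\sum_{t=1}^nb_t\zeta_t$ has norm at most $C|b|/\sqrt n$. Put $\widehat\zeta(\lambda)=\sum_{t=1}^ne^{\mathrm i\lambda t/k}\zeta_t$. If $g_n\to g$ in $L^1(\mathbb R)$, then

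$$\int\widehat\zeta(\lambda)\overline{\widehat\zeta(\lambda)}^{\,T}g_n(\lambda)\,d\lambda-Cov\Big(\sum_{t=1}^n\zeta_t\Big)\int g(\lambda)\,d\lambda=o_p(1).$$

## 4 Consistency and Gaussian approximation

Let $\hat\gamma_j=n_0^{-1}\sum_{t=1-p+j}^nX_tX_{t-j}$, $\hat\gamma=(\hat\gamma_1,\dots,\hat\gamma_p)^T$ and $\hat\Gamma=\{\hat\gamma_{|i-j|}\}_{i,j=1}^p$. Let $M_n=\sum_{t=1}^nx_tx_t^T$ and $S_n=\sum_{t=1}^nx_t\epsilon_t$. The Yule-Walker and least squares estimators are

$$\hat a=\hat\Gamma^{-1}\hat\gamma,\qquad\tilde a=M_n^{-1}\sum_{t=1}^nx_tX_t. \tag{10}$$

Pseudo-inverses are used for singular matrices. Put $\Sigma_n=(EM_n)^{-1}Cov(S_n)(EM_n)^{-1}$.

**Theorem 1**

Suppose assumptions 1 to 4 and $n\tau^{4p-3}\to\infty$. Then $J^{-1}(\hat a-a)=O_p(1)$ and

$$\sup_{\mathcal E\text{ convex}}\big|Prob(\hat a-a\in\mathcal E)-Prob(N(0,\Sigma_n)\in\mathcal E)\big|\to0. \tag{11}$$

For $\tilde a$ the same conclusions hold whenever $n\tau\to\infty$.

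The exponent cannot be improved for any of the innovation processes in the next theorem.

**Theorem 2**

Suppose assumptions 1 and 2, and suppose assumption 4 holds for every sequence in $\mathcal A$. Let $\tau_n\in(0,1]$. Then (11) holds for every sequence $(a,N)$ with $\tau(a)\ge\tau_n$ if and only if $n\tau_n^{4p-3}\to\infty$. For $p\ge2$ the condition remains necessary if only $N=\infty$ is considered.

**Remark 2**

The sets $\{x:\max_i|b_i^Tx|\le u\}$ are convex, so the case of fixed $a$ gives corollary 1 of [1]. That result needs $m\ge8$ moments, a constant innovation variance, and $\sum_{j\ge l}\delta_{j,m}=O(l^{-\alpha})$ with $\alpha>1$. Theorem 1 drops all three requirements.

## 5 Bootstrap confidence regions & hypothesis testing

**Additional assumption**

5. $K(u)=\int e^{\mathrm i\lambda u}\widehat K(\lambda)\,d\lambda$ for an even probability density $\widehat K$. The integers $k=k_n$ satisfy $k\to\infty$ and $k=o(n)$.

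Every kernel allowed in [1] has this form. There the bandwidth must be $o(\sqrt n)$.

**Algorithm 1:** second order wild bootstrap (Zhang and Politis [1], building on Shao [17])

1. Independently of the data, draw centered jointly normal $w_{1-p},\dots,w_n$ with $Ew_sw_t=K((s-t)/k)$.
2. For $j=0,\dots,p$ compute
$$\hat\gamma_j^*=\hat\gamma_j+n_0^{-1}\sum_{t=1-p+j}^n(X_tX_{t-j}-\hat\gamma_j)w_t. \tag{12}$$
3. Put $\hat a^*=\hat\Gamma^{*-1}\hat\gamma^*$. Estimate the law of $\hat a-a$ by $\mathcal L^*(\hat a^*-\hat a)$.

**Theorem 3**

Suppose assumptions 1 to 5. As in [1], let $N=\infty$ and let $E\epsilon_i^2$ be constant.

1. If $n\tau^{4p-3}\to\infty$ and $1-K(1/k)=o(\tau^{4p-2})$, then
$$\sup_{\mathcal E\text{ convex}}\big|Prob^*(\hat a^*-\hat a\in\mathcal E)-Prob(\hat a-a\in\mathcal E)\big|=o_p(1). \tag{13}$$
2. Let $p\ge2$, $\int\lambda^2\widehat K(\lambda)d\lambda<\infty$ and $\tau_n\in(0,1]$. Suppose assumption 4 holds for every sequence in $\mathcal A$. Then (13) holds for every sequence with $\tau(a)\ge\tau_n$ if and only if
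$$n\tau_n^{4p-3}\to\infty\quad\text{and}\quad k_n\tau_n^{2p-1}\to\infty.$$

**Remark 3**

For fixed $a$ the conditions of part 1 hold automatically, which gives theorem 3 of [1]. In part 2, the choice $k_n=\lceil n^{3/5}\rceil$ covers the whole range of theorem 1. No bandwidth $k_n=o(\sqrt n)$ does, as $\tau_n=n^{-1/(4p-2)}$ shows.

The next algorithm needs no margin. It inverts a test, as in [9]. Within a block it gives each product of residuals one multiplier, as in [1] and Shao [18]. Across blocks it gives each residual its own multiplier, as in the wild bootstrap for unit roots [19].

**Algorithm 2:** mixed order wild bootstrap

**Input:** the observations, a block length $k$, and a level $1-\alpha\in(0,1)$.

1. Compute $\tilde a$ and the residuals $\tilde\epsilon_t=X_t-\tilde a^Tx_t$. Draw block signs $\eta_t$ as in section 3.
2. For a candidate $a'\in\mathcal A$ with companion matrix $A'$, set
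$$x_1^*=x_1,\qquad x_{t+1}^*=A'x_t^*+\iota\eta_t\tilde\epsilon_t,\qquad x_t^\circ=\sum_{s<t,\,s\sim t}(A')^{t-s-1}\iota\tilde\epsilon_s.$$
3. Compute
$$S_n^*=\sum_{t=1}^n\eta_t\tilde\epsilon_t\big(x_t^*+(1-\eta_t)x_t^\circ\big),\qquad M_n^*=\sum_{t=1}^nx_t^*x_t^{*T},\qquad R^*(a')=S_n^{*T}M_n^{*-1}S_n^*. \tag{14}$$
4. Let $q^*(a')$ be the $1-\alpha$ quantile of $\mathcal L^*(R^*(a'))$, and let $R(a')=(\tilde a-a')^TM_n(\tilde a-a')$. Reject the hypothesis $a=a'$ if $R(a')>q^*(a')$.
5. The confidence region $\mathcal C$ consists of the candidates that are not rejected.

**Theorem 4**

Suppose assumptions 1 to 5, and write $D=D(x_1)$.

1. For the candidate $a'=a$,
$$d_{BL}\big(\mathcal L^*(D^{1/2}M_n^{*-1}S_n^*),\ \mathcal L(D^{1/2}(\tilde a-a)\,|\,\mathcal F_0)\big)=o_p(1).$$
2. $\sup_u|Prob^*(R^*(a)\le u)-Prob(R(a)\le u\,|\,\mathcal F_0)|=o_p(1)$, and $Prob(a\in\mathcal C)\to1-\alpha$.
3. If a deterministic sequence $a'\in\mathcal A$ satisfies $(a'-a)^TD(a'-a)\to\infty$ in probability, then $Prob(a'\in\mathcal C)\to0$.

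**Remark 4**

The rate in part 3 is optimal in every direction. Take i.i.d. standard normal innovations and $N=0$, and suppose $(a'-a)^TD(a'-a)\le L$. The Kullback-Leibler divergence $KL(Prob_a\,\|\,Prob_{a'})$ equals $\frac12(a'-a)^TEM_n(a'-a)\le L/2$. Let $\alpha<e^{-L/2}$. By the data processing inequality, a region with asymptotic coverage $1-\alpha$ under $a'$ cannot exclude $a'$ with probability tending to 1 under $a$.

## 6 Conclusion

The Gaussian approximation for the Yule-Walker estimator holds uniformly exactly when the margin is of larger order than $n^{-1/(4p-3)}$. For $p\ge2$ and a smooth kernel, the second order wild bootstrap also needs a bandwidth of larger order than $\tau^{-(2p-1)}$. These limits belong to the procedures: algorithm 2 gives valid regions on the whole closed parameter set, including repeated and complex unit roots.

We have kept $p$ fixed and have not derived rates for the coverage error. The region $\mathcal C$ is asymptotically exact for the full vector $a$, while its projections may be conservative.

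## A Preliminary

Weak convergence to a nonsingular normal law is uniform over convex sets [20]. By passing to subsequences, the same holds for approximation by centered normal laws whose covariance eigenvalues stay in $[c,C]$.

A nonzero real polynomial $f$ of degree at most $d$ in normal variables satisfies, for $u>0$ and $r\ge2$,

$$Prob(|f|\le u\|f\|_2)\le C_du^{1/d},\qquad\|f\|_r\le(r-1)^{d/2}\|f\|_2. \tag{15}$$

These are the Carbery-Wright inequality [21] and hypercontractivity [22, chapter 5].

**Lemma 7**

If $\mathcal L(Y)\in\mathcal G$, then $\|Y\|_r=O(r)$ as $r\to\infty$, and $Prob(\pi(Y)=0)\in\{0,1\}$ for every polynomial $\pi$.

*Proof.* Let Gaussian polynomials $Y_i$ of degree at most 2 converge in law to $Y$. Tightness and the first bound in (15) show that $\|Y_i\|_2$ is bounded. The second bound and Fatou's lemma give the moment claim.

If $\liminf\|\pi(Y_i)\|_2=0$, then $\pi(Y)=0$ almost surely. Otherwise (15) and the portmanteau theorem give $Prob(|\pi(Y)|<u)\le Cu^{1/d}$ for some $d$ and all $u>0$. □

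We also need a bounded approximation of $\epsilon$ with finite memory. For an integer $m$, let $\epsilon_t'=(-m)\vee(\epsilon_t\wedge m)$ and

$$\xi_t=E(\epsilon_t'-E\epsilon_t'\,|\,e_{t-m},\dots,e_t).$$

Then $\delta_{j,4}(\xi)\le\delta_{j,4}(\epsilon)$, and by assumption 2,

$$\sup_t\|\epsilon_t-\xi_t\|_4\le2\sup_t\|\epsilon_t-\epsilon'_t\|_4+\sum_{j>m}\delta_{j,4}(\epsilon)\to0\quad\text{as }m\to\infty.$$

Now $\delta_{j,4}(\epsilon-\xi)\le2\min\{\delta_{j,4}(\epsilon),\sup_t\|\epsilon_t-\xi_t\|_4\}$. Dominated convergence and boundedness give

$$\Delta_4(\epsilon-\xi)\to0\ \text{ as }m\to\infty,\qquad\Delta_8(\xi)\le C_m. \tag{16}$$

## B Proofs of lemmas in sections 2 and 3

*Proof of lemma 1.* Let $\mu_1,\dots,\mu_p$ be the roots, adding zeros if needed. The polynomial $\prod_i(\omega^m-\mu_i^m)=\sum_{l=0}^p\pi_l\omega^{(p-l)m}$ is a multiple of the characteristic polynomial. Hence

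$$\sum_{l=0}^p\pi_lu_{t-lm}=0\ \text{ for }t>pm,\qquad\pi_0=1,\qquad\sum_{l\ge1}|\pi_l|\le(1+\rho^m)^p-1\le2^p\rho^m. \tag{17}$$

Part 1 follows by induction on $L$.

Part 2 is trivial for $t\le2p$. For $t>2p$, average the bound $|u_t|^2\le C\sum_{l=1}^p|u_{t-lm}|^2$ over $1\le m\le(t-1)/p$.

For part 3, Minkowski's inequality gives $\sum_{pm<t\le T}|u_t|^2\le4^p\rho^{2m}\sum_{t\le T}|u_t|^2$. The factor is at most $1/4$, so we may rearrange and let $T\to\infty$.

The last claim is part 1 for the sequences $v^T\phi_j$, $v\in\mathbb R^p$. □

*Proof of lemma 2.* It suffices to treat finite sums $Y$. The martingale differences of $Y$ are $E(Y-Y^{(l)}|\mathcal F_l)$. The Burkholder and Minkowski inequalities therefore give $\|Y-EY\|_r^2\le C_r\sum_l\|Y-Y^{(l)}\|_r^2$.

For the linear form, $\|Y-Y^{(l)}\|_r\le\sum_{t\ge l}|b_t|\delta_{t-l,r}(\xi)$, and Young's convolution inequality applies. For the quadratic form,

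$$Y-Y^{(l)}=\sum_s(\xi_s-\xi_s^{(l)})\sum_tq_{st}\zeta_t+\sum_t(\zeta_t-\zeta_t^{(l)})\sum_sq_{st}\xi_s^{(l)}.$$

By Hölder's inequality and the linear bound, its $L^r$ norm is at most

$$C_r\Delta_{2r}(\zeta)\sum_{s\ge l}\delta_{s-l,2r}(\xi)|q_{s\cdot}|+C_r\Delta_{2r}(\xi)\sum_{t\ge l}\delta_{t-l,2r}(\zeta)|q_{\cdot t}|.$$

Apply Young's inequality again. □

*Proof of lemma 3.* By lemma 2, $\sum u_t\epsilon_t$ and $\sum z_t\epsilon_t$ are bounded in $L^2$, and $E\sum|z_t|^2\le C$. With (6), this bounds $S(x)$ and $M(x)$.

For the inverse, let $x_t'=A^{t-1}x+y_t$ and $M'=\sum_{t=1}^nx_t'x_t'^T$. Take $m=\lfloor\delta n\rfloor$ with $0<\delta<1/(2p)$. By (17), for $t>pm$,

$$x_t'':=\sum_{l=0}^p\pi_lx'_{t-lm}=\sum_{j=1}^{pm}d_j\epsilon_{t-j},$$

where the $d_j$ are deterministic and $d_j=\phi_j$ for $j\le m$. In particular, $x$ has disappeared. Put $H=\sum_jd_jd_j^T\ge G_m$ and

$$W=n^{-1}\sum_{pm<t\le n}H^{-1/2}x_t''x_t''^TH^{-1/2}.$$

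Then $EW\ge\sigma^2I/2$. Each entry of $W$ is a quadratic form in $\epsilon_1,\dots,\epsilon_n$. Its coefficients are at most $1/n$ in modulus and vanish at lags beyond $pm$. Lemma 2 gives $E|W-EW|^2\le C\delta$.

So with probability at least $1-C\delta$, using lemma 1,

$$M'\ge c\sum_tx_t''x_t''^T\ge cnG_m\ge c_\delta\,nG_n.$$

Finally, $D(x)\le2M'+(1+2\sum_t|z_t|^2)\,nG_n$. As $\delta$ is arbitrary, $D(x)\le O_p(1)M'$. □

*Proof of lemma 4.* Write $h_t=h_t(x_1)$, so that $\sum_{t\le n}|h_t|^2\le p$. For $t>n/2$, use part 2 of lemma 1.

Let $t\le n/2$ and $L=\lfloor n/(2p)\rfloor$. Call a root $\mu$ slow if $|\mu|^L>2^{-p-1}$, and fast otherwise. For $1\le m\le L$ put

$$\pi(\omega)=\prod_{\mu\text{ slow}}(\omega^m-\mu^m)=\sum_{l=0}^p\pi_l'\omega^{lm}.$$

Then $|\pi'_0|\ge c$ and $\sum_l|\pi_l'|\le2^p$. The sequence $\pi(A)\phi_j=\sum_l\pi_l'\phi_{j+lm}$ satisfies a recurrence with only the fast roots. Part 3 of lemma 1, with $L$ in place of $m$, gives

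$$\sum_{j\ge1}|G_n^{-1/2}\pi(A)\phi_j|^2\le C\sum_{j\le2pL}|c_j|^2\le C.$$

Since $A^{t-1}x_1=\sum_{-N<s\le0}\phi_{t-s}\epsilon_s$ and $D(x_1)\ge nG_n$, it follows that $E|\sum_l\pi_l'h_{t+lm}|^2\le C/n$. Hence

$$E|h_t|^2\le C/n+C\sum_{l=1}^pE|h_{t+lm}|^2.$$

All indices here are at most $n$. Averaging over $m=1,\dots,L$ proves the lemma. □

*Proof of lemma 5.* We combine Lindeberg's method for multilinear forms [23] with Hoeffding's device of two independent resamples [24].

Fix $m$ and take $\xi$ from (16). In (9), drop every term with an index among the first $m$ of its block. In the remaining terms replace $\epsilon_t$ by $\xi_t$, and $\epsilon_s\epsilon_t$ by $\xi_s\xi_t-E\xi_s\xi_t$. Call the results $\check F$ and $\check F^*$. Since $E\epsilon_s\epsilon_t=0$, (8) and lemma 2, applied given the signs, yield

$$\|F-\check F\|_2+\|F^*-\check F^*\|_2\le C\Delta_4(\epsilon-\xi)+C\sqrt{m/k}.$$

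So it suffices to treat $\check F$ and $\check F^*$ for fixed $m$.

Let $W_b$ consist of the retained $\xi_t$ with $t\in I_b$, together with the sum $T_b$ of the terms of $\check F$ whose indices all lie in $I_b$. The $W_b$ are centered, mutually independent, and independent of $\mathcal F_0$. This proves the first claim of part 1.

Write $\eta_b$ for the sign of block $b$. Then $\check F=\Phi(W)$ and $\check F^*=\Phi(\eta W)$, where $\eta W=(\eta_bW_b)_b$ and, summing over retained indices,

$$\Phi(W)=\sum_bT_b+\sum_{s<t,\,s\not\sim t}q_{st}\xi_s\xi_t.$$

The map $\Phi$ is affine in each $W_b$.

Let $\eta'$ be an independent copy of $\eta$. The three parts of $(W_b,\eta_bW_b,\eta_b'W_b)$ are uncorrelated and have the same covariance. In the triple $(\Phi(W),\Phi(\eta W),\Phi(\eta'W))$, replace these vectors one block at a time by $(Z_b,Z_b',Z_b'')$, three independent centered normal vectors with the covariance of $W_b$.

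At any stage, the terms involving block $b$ have $L^4$ norm at most $C_m\sqrt{k/n}$. For $T_b$ this follows from lemma 2 with $r=4$. The cross terms have the form $\sum_{t\in I_b}\xi_tV_t$, where each $V_t$ is a linear form in the other blocks with $\|V_t\|_4\le C/\sqrt n$. Conditioning on those blocks and using lemma 2 gives the bound. Linear forms in the normal replacements satisfy the same bounds, because they have the same variances.

Take a test function with bounded derivatives up to order three. In each replacement the first two Taylor terms have equal expectations. So the total error is at most $C_m(n/k)(k/n)^{3/2}\to0$. All the laws have bounded second moments, so

$$d_{BL}\big(\mathcal L(\Phi(W),\Phi(\eta W),\Phi(\eta'W)),\ \mathcal L(\Phi(Z))^{\otimes3}\big)\to0.$$

This proves part 2. For bounded Lipschitz $f$ it also gives $E(E^*f(\check F^*)-Ef(\check F))^2\to0$, on expanding the square. Tightness and a finite net of such functions complete part 1.

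Part 3 does not involve $k$, so we may choose $k$ with $m_n=o(k)$. The coefficients with $s\not\sim t$ then have squared sum at most $Cm_n/k+o(1)$ and can be deleted. After this, $\Phi(Z)$ is normal with the covariance of $\check F$. □

*Proof of lemma 6.* Lemma 2 gives $\sup_\lambda\|\widehat\zeta(\lambda)\|_2\le C$. Replacing $\epsilon$ by $\xi$ and recentering changes $\widehat\zeta(\lambda)$ by at most $C\Delta_4(\epsilon-\xi)$ in $L^2$. By (16) we may make this replacement. By density in $L^1$, we may also assume that $g_n=g$ has a compactly supported Fourier transform. Now $\zeta_t$ is $\ell$-dependent, with $\ell=m_n+m=o(k)$.

For the mean, group the indices into consecutive runs of length $\ell$ and freeze $e^{\mathrm i\lambda t/k}$ on each run. This changes $\widehat\zeta(\lambda)$ by at most $C|\lambda|\ell/k$ in $L^2$. Each run sum has second moment at most $C\ell/n$, and only neighbouring runs are correlated. Hence $E\widehat\zeta(\lambda)\overline{\widehat\zeta(\lambda)}^{\,T}-Cov(\widehat\zeta(0))\to0$ for each $\lambda$, and dominated convergence applies.

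For the variance, expand the integral over pairs of blocks $I_b,I_{b'}$. By the choice of $g$, only pairs with $|b-b'|\le C$ contribute. Each contribution has $L^2$ norm at most $C_mk/n$, by lemma 2 with $r=4$, and is independent of all but boundedly many others. So the variance is $O(k/n)$. □

## C Proofs of theorems in section 4

**Lemma 8**

If $\tau=\tau(a)>0$, then

$$\gamma_0\le C\tau^{-(2p-1)},\qquad\lambda_{\min}(\Gamma)\ge c\tau^{2p-2}\gamma_0,\qquad\sup_\lambda|P(e^{\mathrm i\lambda})|^{-2}\le C\gamma_0/\tau.$$

*Proof.* The first bound follows from $|\psi_j|\le\binom{j+p-1}{p-1}(1-\tau)^j$.

With $v(\omega)=\sum_iv_i\omega^{i-1}$, we have

$$v^T\Gamma v=\frac1{2\pi}\int_0^{2\pi}|v(e^{\mathrm i\lambda})|^2|P(e^{\mathrm i\lambda})|^{-2}d\lambda.$$

Divide the circle into arcs of length between $\tau/2$ and $\tau$. On an arc, each factor $|1-\mu_ie^{\mathrm i\lambda}|$ of $|P|$ is at least $\tau$ and varies by at most $\tau$. So $|P|^{-2}$ varies by a factor of at most $4^p$. This gives the third bound.

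Apply Lagrange interpolation at $p$ points of an arc, spaced by $1/p$ of its length, and average over translates. This shows that the mean of $|v(e^{\mathrm i\lambda})|^2$ over the arc is at least $c\tau^{2p-2}|v|^2$. Summing over the arcs gives the second bound. □

*Proof of theorem 1.* Assume $n\tau\to\infty$. Choose $m=o(n)$ with $m\tau\to\infty$. Part 3 of lemma 1 gives

$$\sum_{j>m}|c_j|^2\to0. \tag{18}$$

Hence $nJ\Gamma J\to I$, and the eigenvalues of $J(EM_n)J$ lie in $[c,C]$.

The quadratic form $JS_n-\sum_tz_t\epsilon_t$ has squared coefficient norm at most $n^{-1}\sum_{t\le n}\sum_{j\ge t}|c_j|^2\to0$. The coefficients $q_{st}=c_{t-s}/\sqrt n$ of $\sum_tz_t\epsilon_t$ are admissible. So lemma 2 and part 3 of lemma 5 give

$$d_{BL}\big(\mathcal L(JS_n),N(0,Cov(JS_n))\big)\to0. \tag{19}$$

By lemma 2 and assumption 4, the eigenvalues of this covariance lie in $[c,C]$.

Next, for weights $b_t$ independent of the $e_i$ with $Eb_t^2\le1$,

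$$\sum_{t=1}^nb_tJ(x_tx_t^T-Ex_tx_t^T)J=o_p(1). \tag{20}$$

Indeed, by (18), deleting the lags beyond $m$ from $Jx_t$ costs $o(1)$ in $L^1$. Each entry is then a centered quadratic form with matrix $n^{-1}T_1^T\mathrm{diag}(b)T_2$. The $T_i$ have rows of norm at most 1 and operator norm at most $\sqrt m$. So this matrix has norm at most $\sqrt m\,|b|/n$, and lemma 2 applies.

Now (19), (20) and [20] prove the claim for $\tilde a$, since invertible linear maps preserve convexity.

For $\hat a$, let $\bar X_t=X_t1_{\{1-p\le t\le n\}}$ and define $\bar x_t$ accordingly. Then $n_0\hat\Gamma=M_n+M^e$ and $n_0(\hat\gamma-\hat\Gamma a)=S_n+S^e$, where

$$M^e=\sum_{t\notin[1,n]}\bar x_t\bar x_t^T,\qquad S^e=\sum_{t\notin[1,n]}\bar x_t(\bar X_t-a^T\bar x_t).$$

Each sum has at most $2p$ nonzero terms, and $\|X_t\|_4\le C\sqrt{\gamma_0}$. Thus $\|M^e\|_2+\|S^e\|_2\le C\gamma_0$. By lemma 8,

$$|J|^2\gamma_0^2\le\frac{C\gamma_0^2}{n\lambda_{\min}(\Gamma)}\le\frac{C}{n\tau^{4p-3}}. \tag{21}$$

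Recall that $|J|\to0$. So whenever $n\tau\to\infty$ and $n\tau^{4p-3}\ge c$, we have $JM^eJ=o_p(1)$ and

$$J^{-1}(\hat a-a)=(J(EM_n)J)^{-1}J(S_n+S^e)+o_p(1), \tag{22}$$

with $J(S_n+S^e)$ bounded in $L^2$. If $n\tau^{4p-3}\to\infty$, then $JS^e=o_p(1)$, and (11) follows from (19). □

*Proof of theorem 2.* Sufficiency is theorem 1. For necessity, pass to a subsequence on which $n\tau_n^{4p-3}\le L$. Choose $\tau\ge\tau_n$ with $n\tau^{4p-3}=L$, and put $r=1-\tau$.

If $p=1$, take $a=r$ and $N=0$. Then $Var(S_n)\ge cn^2$ and $EM_n\le Cn^2$, so $\Sigma_n\ge c/n^2$. The normal law therefore gives $(L/n,\infty)$ a probability bounded away from 0. But $\hat a\le1$, so (11) fails.

Let $p\ge2$. The argument below uses only $n\tau^{4p-3}\asymp1$. Take $N=\infty$ and

$$P(\omega)=(1-r\omega)^p,\qquad\sum_{i=1}^pv_i\omega^{i-1}=(1-r\omega)^{p-1}. \tag{23}$$

Then $n\tau\to\infty$, $\psi_j=\binom{j+p-1}{p-1}r^j$ and $v^T\phi_j=r^{j-1}$. Also $(1-\omega)/P(\omega)=(1-r\omega)^{-(p-1)}-\tau\omega/P(\omega)$. Hence, with $\psi_{-1}=0$,

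$$\gamma_0\asymp\tau^{-(2p-1)},\qquad|J^{-1}v|^2\asymp n/\tau,\qquad\sum_{j\ge0}(\psi_j-\psi_{j-1})^2\le C\tau^2\gamma_0. \tag{24}$$

With $B$ the backshift operator,

$$v^TS^e=\sum_{t\notin[1,n]}\big[B(1-rB)^{p-1}\bar X_t\big]\big[(1-rB)^p\bar X_t\big].$$

In this sum replace $r$ by 1, the observations at the left edge by $X_0$, and those at the right edge by $X_n$. By (24) and lemma 2, the error is $O(\tau\gamma_0)$ in $L^2$. At each edge, $(1-B)\bar X$ is now a single impulse, of size $X_0$ or $-X_n$. Vandermonde's identity gives

$$v^TS^e=-\chi_p(X_0^2+X_n^2)+O_{L^2}(\tau\gamma_0),\qquad\chi_p=\sum_i\binom{p-1}i\binom{p-2}{i-1}=\binom{2p-3}{p-1}>0.$$

By (22),

$$T_n:=\frac{v^T(EM_n)(\hat a-a)}{|J^{-1}v|}=\frac{v^T(S_n+S^e)}{|J^{-1}v|}+o_p(1). \tag{25}$$

The leading term is bounded in $L^2$. Since $ES_n=0$, its mean is at most $-c\gamma_0\sqrt{\tau/n}$, which is bounded away from 0. So every weak limit point of $T_n$ has a strictly negative mean. Under (11), every such limit would be centered normal. Thus (11) fails. □

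## D Proofs of theorems in section 5

*Proof of theorem 3.* By scale invariance, assume $E\epsilon_i^2=1$. Put $\kappa=(1-K(1/k))^{1/2}$. Fatou's lemma gives $\kappa\ge c/k$. If $\int\lambda^2\widehat K<\infty$, then also $\kappa\le C/k$.

*Step 1: an expansion.* In this step assume only

$$k\tau\to\infty,\qquad n\tau^{4p-3}\ge c,\qquad\kappa\le C\tau^{2p-1}. \tag{26}$$

For $0\le i,j\le p$ let $U_t^{ij}=X_{t-i}X_{t-j}-\gamma_{|i-j|}$. Let $\bar w=n_0^{-1}\sum_tw_t$. Since $K$ vanishes at infinity and $k=o(n)$, we have $\bar w=o_p(1)$.

Shift the index in (12) by $i\wedge j$, and use $n_0(\hat\gamma_{|i-j|}-\gamma_{|i-j|})=\sum_{t=1}^nU_t^{ij}+O_p(\gamma_0)$. This gives

$$\begin{gathered}n_0(\hat\gamma^*_{|i-j|}-\hat\gamma_{|i-j|})=\sum_{t=1}^nU_t^{ij}(w_t-\bar w)+\Xi_{ij}+O_p(\gamma_0),\\ \Xi_{ij}=\sum_{t=1}^nU_t^{ij}(w_{t-i\wedge j}-w_t).\end{gathered} \tag{27}$$

The coefficient matrix of $\sum_tb_tU_t^{ij}$ is $\Psi_i^T\mathrm{diag}(b)\Psi_j$, where $\Psi_i=\{\psi_{t-i-s}\}_{t,s}$ and $\psi_l=0$ for $l<0$. The rows of $\Psi_i$ have norm $\sqrt{\gamma_0}$. By lemma 8, its operator norm is at most $C\sqrt{\gamma_0/\tau}$. Hence

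$$|\Psi_i^T\mathrm{diag}(b)\Psi_j|\le C\gamma_0\tau^{-1/2}|b|. \tag{28}$$

Apply lemma 2 given $w$, and then (21):

$$|J|\,\|\Xi_{ij}\|_2\le C|J|\gamma_0\tau^{-1/2}\sqrt n\,\kappa\le C\kappa\tau^{-(2p-1)}. \tag{29}$$

By (20), (21), (27) and (29), $n_0J\hat\Gamma J=I+o_p(1)$ and $n_0J(\hat\Gamma^*-\hat\Gamma)J=o_p(1)$. By (22), $J^{-1}(\hat a-a)=O_p(1)$.

Write $P(\omega)=\sum_{j=0}^pP_j\omega^j$, and let $\Xi$ be the vector with entries $\sum_jP_j\Xi_{ij}$, $1\le i\le p$. For such $i$ we have $\sum_jP_jU_t^{ij}=X_{t-i}\epsilon_t$. Therefore

$$\begin{aligned}J^{-1}(\hat a^*-\hat a)&=n_0J\big[(\hat\gamma^*-\hat\gamma)-(\hat\Gamma^*-\hat\Gamma)a\big]+o_p(1)\\&=\sum_{t=1}^nw_tJx_t\epsilon_t+J\Xi+O_p(|J|\gamma_0)+o_p(1).\end{aligned} \tag{30}$$

Choose $m=o(k)$ with $m\tau\to\infty$. By (18) and lemma 2, we may replace $Jx_t\epsilon_t$ in (30) by $\zeta_t=n^{-1/2}\sum_{j=1}^mc_j\epsilon_{t-j}\epsilon_t$. These vectors satisfy the conditions of lemma 6, and $Cov(\sum_t\zeta_t)=Cov(JS_n)+o(1)$.

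*Step 2: sufficiency.* The conditions of part 1 imply (26). By (21) and (29), they also give $|J|\gamma_0\to0$ and $J\Xi=o_p(1)$.

Conditionally, $\sum_tw_t\zeta_t$ is centered normal with covariance $\int\widehat\zeta\,\overline{\widehat\zeta}^{\,T}\widehat K$. By lemma 6 this equals $Cov(JS_n)+o_p(1)$. Theorem 1 and [20] now prove part 1, and with it the sufficiency in part 2.

*Step 3: necessity.* Suppose $\min(n\tau_n^{4p-3},k\tau_n^{2p-1})\le L$ along a subsequence. Choose $\tau\ge\tau_n$ for which this minimum equals $L$, and take the model (23). Then $\tau\to0$, and (26) holds because $p\ge2$. Let $T_n^*$ be $T_n$ of (25) with $\hat a^*-\hat a$ in place of $\hat a-a$. After passing to a further subsequence, there are two cases.

First let $n\tau^{4p-3}$ be bounded. The leading term in the first line of (30) is linear in $w$, so every weak limit point of $T_n^*$ is symmetric. Every limit point of $T_n$ has a negative mean. Thus (13) fails.

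Now let $n\tau^{4p-3}\to\infty$. Then $k\tau^{2p-1}=L$ eventually, so $\gamma_0\asymp k$. In $\Xi_{ij}$, write $w_{t-i\wedge j}-w_t$ as a sum of increments, shift the indices, and replace each centered product of observations by $U_t^{00}$. By (24), the coefficient matrix of each difference satisfies (28) with an additional factor $\tau$. So

$$\Xi_{ij}=-(i\wedge j)\sum_{t=1}^nU_t^{00}(w_t-w_{t-1})+o_p(\sqrt{n/\tau}).$$

As $r\to1$,

$$\sum_{i,j}v_iP_j(i\wedge j)=\sum_{s=1}^p\Big(\sum_{i\ge s}v_i\Big)\Big(\sum_{j\ge s}P_j\Big)\to-\sum_s\binom{p-2}{s-2}\binom{p-1}{s-1}=-\chi_p.$$

Put $\zeta_{1t}=v^TJ^{-1}\zeta_t/|J^{-1}v|$. Let $\zeta_{2t}$ be $\chi_pU_t^{00}/(k|J^{-1}v|)$, with $\psi$ truncated at lag $m$ and the square recentered. Here $\sum_j\psi_j=\tau^{-p}\asymp\sqrt{\gamma_0/\tau}$ and $\sum_{j>m}\psi_j^2=o(\gamma_0)$. So the proof of (28) shows that the truncation is negligible and that lemma 6 applies to $(\zeta_{1t},\zeta_{2t})$. By (30),

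$$T_n^*=\sum_tw_t\zeta_{1t}+\sum_tk(w_t-w_{t-1})\zeta_{2t}+o_p(1).$$

The leading term is conditionally centered normal. Now $k(1-e^{-\mathrm i\lambda/k})$ tends to $\mathrm i\lambda$ and has modulus at most $|\lambda|$, and $\int\lambda\widehat K=0$. So by lemma 6 the conditional variance is

$$\int\big|\widehat\zeta_1+k(1-e^{-\mathrm i\lambda/k})\widehat\zeta_2\big|^2\widehat K=Var\Big(\sum_t\zeta_{1t}\Big)+Var\Big(\sum_t\zeta_{2t}\Big)\int\lambda^2\widehat K+o_p(1).$$

By theorem 1, $T_n$ is approximately normal with the bounded variance $Var(\sum_t\zeta_{1t})$. Hence (13) fails if $Var(\sum_t\zeta_{2t})\ge c$. It remains to prove

$$Var\Big(\sum_{t=1}^nX_t^2\Big)\ge cn\gamma_0^2/\tau. \tag{31}$$

Let $Y_t=\sum_{s=1}^n\psi_{t-s}\epsilon_s$. Since $\sum_{j\ge t}\psi_j^2\le C\gamma_0e^{-\tau t}$, lemma 2 gives $\|\sum_{t=1}^nX_t^2-\sum_{t\ge1}Y_t^2\|_2\le C\gamma_0/\tau$. Also

$$\sum_{t\ge1}Y_t^2=\gamma_0\sum_{t=1}^n\epsilon_t^2+2\sum_{1\le s<t\le n}\gamma_{t-s}\epsilon_s\epsilon_t.$$

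The first term has variance at most $Cn\gamma_0^2$. The sequence $(\gamma_j)_{j\ge1}$ solves the homogeneous recurrence, so $\gamma_j=b^T\phi_j$ for some vector $b$. The second term is therefore $2b^T\sum_ty_t\epsilon_t$. By assumption 4 and $\gamma_j\ge r^j\gamma_0$, its variance is at least $cn\sum_{j=1}^n\gamma_j^2\ge cn\gamma_0^2/\tau$. As $\tau\to0$ and $n\tau\to\infty$, (31) follows. □

*Proof of theorem 4.* Put $q_{st}=c_{t-s}/\sqrt n$ and $z_t^*=\sum_{s<t}q_{st}\eta_s\epsilon_s$. Let $F_2=\sum_tz_t\epsilon_t$, with $F_2^*$ as in (9). Define

$$S^*(x)=\beta_0\sum_tu_t\eta_t\epsilon_t+\beta_1F_2^*,\qquad M^*(x)=\sum_t(\beta_0u_t+\beta_1z_t^*)(\beta_0u_t+\beta_1z_t^*)^T.$$

Write $Y(x)=(S(x),M(x))$ and $Y^*(x)=(S^*(x),M^*(x))$. Then $Y(x_1)=(D^{-1/2}S_n,D^{-1/2}M_nD^{-1/2})$. Likewise, $Y^*(x_1)$ is the normalized pair from (14) with $\epsilon_t$ in place of $\tilde\epsilon_t$. Given the signs, $\eta_t\epsilon_t$ satisfies assumptions 1 and 2. So lemmas 2 and 3 show that $Y^*(x_1)$ and $M^*(x_1)^{-1}$ are $O_p(1)$.

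*Step 1: the residuals.* Let $r_t=\epsilon_t-\tilde\epsilon_t$ and $\bar r^2=\max_b\sum_{t\in I_b}r_t^2$. By lemma 3, $D^{1/2}(\tilde a-a)=O_p(1)$. Hence

$$\bar r^2\le O_p(1)\max_b\sum_{t\in I_b}(|h_t(x_1)|^2+|z_t|^2).$$

For every $\delta>0$, each block sum of $|h_t|^2$ is at most $\sum_{t\le\delta n}|h_t|^2+Ck/(\delta n)$. The first term has mean at most $C\delta$ by lemma 4. Also $E\sum_b(\sum_{t\in I_b}|z_t|^2)^2\le Ck/n$. Thus $\bar r=o_p(1)$.

Replace $\epsilon$ by $\tilde\epsilon$ in $Y^*(x_1)$. By the Cauchy-Schwarz inequality within blocks, the changes in $\sum u_t\eta_t\epsilon_t$ and in the array $(z_t^*)_{t\le n}$ have conditional second moments at most $p\bar r^2$.

For a coordinate of $F_2^*$, let $Q_{b'b}$, $b'\le b$, be the blocks of its coefficient matrix. The multipliers $\eta_b$ and $\eta_{b'}\eta_b$, $b'<b$, are orthonormal. So the conditional second moment of the change is at most

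$$3\bar r^2\sum_{b'\le b}\big(|Q_{b'b}\epsilon_{I_b}|^2+|Q_{b'b}^T\epsilon_{I_{b'}}|^2\big)+3\bar r^4\sum_{b'\le b}|Q_{b'b}|^2.$$

Both sums have bounded expectations. Therefore

$$(D^{-1/2}S_n^*,D^{-1/2}M_n^*D^{-1/2})=Y^*(x_1)+o_p(1). \tag{32}$$

The residuals do not depend on the candidate. So (32) and the $O_p(1)$ bounds hold for any deterministic $a'\in\mathcal A$, with $D$ and $Y^*$ computed from $a'$. Hence $R^*(a')=O_p(1)$, and Markov's inequality gives $q^*(a')=O_p(1)$. Under the condition of part 3, lemma 3 gives $R(a')\to\infty$ in probability. This proves part 3.

*Step 2: comparison of laws.* Fix $\delta>0$. Let $F$ consist of

$$F_1=\sum_{t>\delta n}u_t\epsilon_t,\qquad F_2,\qquad F_3=\sum_tz_tu_t^T,\qquad F_4,$$

where $F_4$ is $\sum_tz_tz_t^T$ without its terms in $\epsilon_s^2$. This vector is admissible. For $F_1$ use $|u_t|^2\le C/t$. By the Cauchy-Schwarz inequality, the coefficients of $F_3$ are $O(n^{-1/2})$ and those of $\sum z_tz_t^T$ are $O(1/n)$.

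By lemma 2, the terms in $\epsilon_s^2$ differ from their mean by $O(n^{-1/2})$ in $L^2$. They are the same in $\sum z_t^*z_t^{*T}$. The remaining terms of $\sum z_t^*z_t^{*T}$ differ from $F_4^*$ only within blocks, hence by $O(\sqrt{k/n})$ in $L^2$.

Define the affine map

$$\Lambda_x(F)=\Big(\beta_0F_1+\beta_1F_2,\ \ \beta_0\beta_0^T+\beta_1F_3\beta_0^T+\beta_0F_3^T\beta_1^T+\beta_1\big(F_4+E\textstyle\sum_tz_tz_t^T\big)\beta_1^T\Big).$$

By (6), its Lipschitz constant is bounded uniformly in $x$, $n$ and $\delta$.

Let $\ell(x)=\sum_{t\le n}\sqrt{n/t}\,|h_t(x)|^2$ and $\Omega=\sum_{t\le\delta n}u_tu_t^T$. Then $|\beta_0\Omega^{1/2}|^2\le\sqrt\delta\,\ell(x)$, and $\Omega^{-1/2}\sum_{t\le\delta n}u_t\epsilon_t$ is bounded in $L^2$. The same is true with the signs inserted. Consequently, for all $x$,

$$|Y(x)-\Lambda_x(F)|+|Y^*(x)-\Lambda_x(F^*)|\le\delta^{1/4}\ell(x)^{1/2}V+V', \tag{33}$$

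where $V,V'$ do not depend on $x$, $\|V\|_2\le C$ uniformly in $\delta$, and $\|V'\|_2\to0$.

Lemma 4 gives $E\ell(x_1)\le C$, and $x_1$ is $\mathcal F_0$ measurable. For deterministic $x$, let $\nu_x=\mathcal L(Y(x))$. Apply (33) and part 1 of lemma 5, then let $\delta\to0$. We obtain

$$d_{BL}(\mathcal L(Y(x_1)|\mathcal F_0),\nu_{x_1})+d_{BL}(\mathcal L^*(Y^*(x_1)),\nu_{x_1})=o_p(1). \tag{34}$$

The map $(S,M)\mapsto M^{-1}S$ is Lipschitz wherever $S$, $M$ and $M^{-1}$ are bounded. So (32), (34) and the $O_p(1)$ bounds prove part 1.

*Step 3: absence of atoms.* Let $x$ be a deterministic sequence with $\ell(x)$ bounded. Suppose $Y(x)$ converges in law to $(S,M)$ along a subsequence. By lemma 3, $M$ is invertible almost surely. We claim that $R=S^TM^{-1}S$ has no atoms.

By (33) and part 2 of lemma 5, $\mathcal L(S,M)\in\mathcal G$. Apply lemma 7 to $S^T\mathrm{adj}(M)S-u\det M$. An atom at $u$ would force $R=u$ almost surely. We rule this out in two cases, passing to further subsequences as needed.

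Suppose $n\tau\to\infty$, and choose $m=o(n)$ with $m\tau\to\infty$. Lemma 1 gives

$$|\beta_0|^2=\sum_t|h_t(x)|^2\le\sqrt{pm/n}\,\ell(x)+o(1)\to0.$$

By (19) and (20) with $N=0$, $S$ is nonsingular normal and $M$ is nonrandom. So $R$ is not constant.

Suppose instead that $n\tau$ is bounded. Take a root $\mu$ with $|\mu|=\rho(a)$, so that $|\mu|^n\ge c$. Let $v\in\mathbb C^p$ hold the coefficients of $P(\omega)/(1-\mu\omega)$. Then $v^TA=\mu v^T$ and $v^T\iota=1$. So $\zeta_t=v^Ty_t$ satisfies $\zeta_1=0$ and $\zeta_{t+1}=\mu\zeta_t+\epsilon_t$. With sums over $1\le t\le n$, put

$$\theta_n=\frac{\overline{v^Tx}}{\sqrt n},\qquad L_n=\frac1{\sqrt n}\sum_t\bar\mu^{t-1}\epsilon_t,\qquad Q_n=\frac1n\sum_t\bar\zeta_t\epsilon_t,\qquad H_n=\frac1{n^2}\sum_t|\zeta_t|^2.$$

When $M(x)$ is invertible, the Cauchy-Schwarz inequality gives

$$|\theta_nL_n+Q_n|^2\le2\,S(x)^TM(x)^{-1}S(x)\,(|\theta_n|^2+H_n). \tag{35}$$

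Squaring and summing the recursion for $\zeta_t$ gives

$$|\zeta_{n+1}|^2/n\le2|Q_n|+n^{-1}\sum_t\epsilon_t^2\le2|Q_n|+C+o_p(1). \tag{36}$$

By tightness, we may assume that $(L_n,Q_n,H_n,\zeta_{n+1}/\sqrt n)$ converges in law to $(L,Q,H,Z)$. By part 3 of lemma 5, $L$ and $Z$ are centered normal vectors in $\mathbb R^2$. Both have positive second moments, since $|\mu|^n\ge c$. The coefficients of $H_n$ are $O(1/n)$, so $\mathcal L(H)\in\mathcal G$, as for $F_4$.

Assume $R=u$ almost surely. If $|\theta_n|\to\infty$, then (35) gives $|L|^2\le2u$ almost surely, which is impossible. If $\theta_n$ is bounded, then (35) gives $|Q|\le C(1+|L|+\sqrt H)$. By lemma 7, $\|Q\|_r=O(\sqrt r)$ as $r\to\infty$. But (36) gives $|Z|^2\le2|Q|+C$, while $\||Z|^2\|_r\ge cr$. This contradiction proves the claim.

*Step 4: coverage.* Step 3 has the following consequence. Suppose $\ell(x)$ is bounded and laws $\nu'$ satisfy $d_{BL}(\nu',\nu_x)\to0$. Then the distribution functions of $S^TM^{-1}S$ under $\nu'$ and $\nu_x$ differ uniformly by $o(1)$, and their largest jumps tend to 0. Indeed, along any subsequence on which $\nu_x$ converges, both converge weakly to the same continuous distribution function, and hence converge uniformly.

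Since $\ell(x_1)=O_p(1)$, this consequence, (32) and (34) prove the first claim of part 2. They also show that the largest atom of $\mathcal L(R(a)|\mathcal F_0)$ is $o_p(1)$.

Fix a small $\delta>0$. With probability tending to 1, $q^*(a)$ lies between the $1-\alpha-\delta$ and $1-\alpha+\delta$ quantiles of $\mathcal L(R(a)|\mathcal F_0)$. These quantiles are $\mathcal F_0$ measurable. Hence

$$1-\alpha-\delta-o(1)\le Prob(R(a)\le q^*(a))\le1-\alpha+\delta+o(1).$$

Letting $\delta\to0$ completes the proof. □
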